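# Causal Bounds and Observable Constraints for Every Strength of the Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

## Abstract

The probabilistic instrumental variable model generates the same observable distributions as its deterministic submodel. This equality fails once the instrument may shift the outcome probabilities by up to $\varepsilon$ at each value of the latent variable. Ramsahai (2012) computed the binary case at $\varepsilon=0.5$ and left the dependence on $\varepsilon$ open. It is shown here that the deterministic polytope still determines the model, for every $\varepsilon$ and any finite instrument and treatment. For a binary outcome, its facets, evaluated at a thresholded table, form a complete and irredundant set of constraints. For a binary treatment and outcome, tight causal bounds are obtained in closed form for any number of instrument levels, with or without monotonicity. The reduction extends to all finite outcomes if $\varepsilon$ measures the failure of common overlap. If $\varepsilon$ instead bounds pairwise total variation, falsification is NP-hard, even for a binary treatment.

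**Keywords:** instrumental variables, exclusion restriction, sensitivity analysis, causal bounds, convex polytope, latent variables

## 1. Introduction

An *instrumental variable* (IV) model relates an instrument $A$, a treatment $B$ and an outcome $C$, where $B$ and $C$ share a latent cause $U$. It assumes randomization, $U\perp\!\!\!\perp A$, and the exclusion restriction, $C\perp\!\!\!\perp A\mid(B,U)$. These assumptions confine the table $\zeta_{cb.a}=P(C=c,B=b\mid A=a)$ to a polytope $\mathcal H$, so the model can be falsified (Pearl, 1995). The main theorem of Ramsahai (2012), following Dawid (2003), states for binary variables that $\mathcal H=\hat{\mathcal H}$, where $\hat{\mathcal H}$ is generated by deterministic mechanisms alone.

Much is known when the exclusion restriction is exact. The bounds of Balke and Pearl (1997) were extended to any number of instrument levels by Richardson and Robins (2014), and further constraints were found by Bonet (2001) and Kédagni and Mourifié (2020). Song et al. (2024) characterised the model for all finite state spaces. Boushehrian et al. (2026) gave explicit results for a binary instrument and a categorical outcome.

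To allow a direct effect of $A$ on a binary outcome, Ramsahai (2012) replaced the exclusion restriction by

$$|P(C=1\mid B=b,A=a,U)-P(C=1\mid B=b,A=a',U)|\le\varepsilon. \tag{1}$$

For $\varepsilon<1$, a deterministic mechanism obeys (1) only if it has no direct effect, so the relaxed model is larger than its deterministic part. Ramsahai computed the polytope for binary variables at $\varepsilon=0.5$. He asked for the constraints and bounds as functions of $\varepsilon$, and for the restrictions that the data place on $\varepsilon$.

Silva and Evans (2016) used (1) with binary variables, computing bounds numerically and obtaining symbolic ones from a relaxed program. Other work relaxes exclusion differently. Diegert et al. (2026) restrict the dependence of the marginal potential outcome distributions on $A$, while Kwon and Roth (2024) and Duarte (2026) consider the share of deterministic units with a direct effect. For the analogue of (1) in a binary Bell experiment, Ramanathan and Liu (2025) give a facet for every $\varepsilon$.

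Ramsahai's questions are answered here by extending his theorem. In §2 the relaxed model is reduced to the deterministic one, with $\mathcal H=\hat{\mathcal H}$ as the case $\varepsilon=0$. The main result, in §3, concerns a binary outcome and any finite instrument and treatment. Write each non-trivial facet of $\hat{\mathcal H}$ as $\sum f_{cb.a}\zeta_{cb.a}\le r$, with smallest coefficient zero for each $a$. Then a table is compatible with (1) if and only if, for each of these facets,

$$\sum_{a,b,c}f_{cb.a}\,(\zeta_{cb.a}-\varepsilon\theta_{ba})_+\le(1-\varepsilon)\,r, \tag{2}$$

where $\theta_{ba}=P(B=b\mid A=a)$ and $x_+=\max(x,0)$. None of these constraints is redundant for any $\varepsilon<1$.

**Example 1** *In an unblinded trial with binary $A$, $B$ and $C$, knowledge of the assignment may affect the outcome. The facets of $\hat{\mathcal H}$ are Pearl's inequalities $\zeta_{0b.a}+\zeta_{1b.a'}\le1$ for $a\ne a'$, and (2) becomes*

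$$\zeta_{0b.a}+\zeta_{1b.a'}-1\le\varepsilon(\theta_{ba}+\theta_{ba'}-1).$$

*At $\varepsilon=0.5$ these are Ramsahai's four constraints. The implied lower bound on $\varepsilon$ has the form of the bound of Kwon and Roth (2024) on the share of always-takers with a direct effect.*

Closed-form bounds are given in §4, and monotonicity is added in §5. The limits of the reduction are established in §6, and data are analysed in §7. Notation is collected in Appendix A and the theorems are proved in Appendices B to F.

## 2. Reduction to the Deterministic Instrumental Variable Model

Let $A\in\{1,\dots,l\}$, $B\in\{0,\dots,k-1\}$ and $C\in\{0,\dots,m-1\}$, where $l,k,m\ge2$. A value of $A$ is called an *arm* and a triple $(c,b,a)$ a *cell*. Let $\mathcal Z$ be the set of non-negative tables that sum to one in each arm. The variable $U$ is independent of $A$ and is otherwise arbitrary. Put

$$\delta^*_{b.a}=P(B=b\mid A=a,U),\qquad \eta^*_{c.ba}=P(C=c\mid B=b,A=a,U).$$

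The observable table, and the distribution of $C$ in arm $a$ when $B$ is set to $b$, are

$$\zeta_{cb.a}=E_U(\delta^*_{b.a}\eta^*_{c.ba}),\qquad \mu_{cb.a}=E_U(\eta^*_{c.ba}).$$

The tolerance may depend on the treatment. Fix $\varepsilon_b\in[0,1)$, let $\lambda_b=1-\varepsilon_b$, and assume that almost surely

$$\sum_c\min_a\eta^*_{c.ba}\ge\lambda_b\quad\text{for every }b. \tag{3}$$

For $m=2$ this is exactly (1), with tolerance $\varepsilon_b$. For $l=2$ it says that the two outcome distributions are within $\varepsilon_b$ in total variation. Let $\mathcal H_\varepsilon$ be the set of tables generated under (3).

A deterministic unit has a *response type* $R=(R_0,\dots,R_{k-1})$, which lists an outcome for each treatment, and a *compliance type* $\beta$, which assigns a treatment to each arm. A distribution on $(R,\beta)$ determines the law $\pi$ of $R$ and the table

$$p_{cb.a}=P\{\beta(a)=b,\ R_b=c\}.$$

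Let $\hat{\mathcal K}$ be the polytope of such pairs $(p,\pi)$. Its projection on $p$ is $\hat{\mathcal H}$. Write $\pi_{cb}=\pi(R_b=c)$.

By Theorem 1 in Appendix B, a pair $(\zeta,\mu)$ is generated under (3) if and only if some $(p,\pi)\in\hat{\mathcal K}$ satisfies, for every cell,

$$\sum_{c'}p_{c'b.a}=\theta_{ba},\qquad \lambda_bp_{cb.a}\le\zeta_{cb.a},\qquad \lambda_b(\pi_{cb}-p_{cb.a})\le\mu_{cb.a}-\zeta_{cb.a}. \tag{4}$$

The polytope $\hat{\mathcal K}$ does not depend on $\varepsilon$. At $\varepsilon=0$, (4) forces $\zeta=p$, which gives $\mathcal H=\hat{\mathcal H}$. The proof uses the splitting of a kernel into a common part and a remainder, an idea due to Doeblin (1937).

The table $p$ can be eliminated. By Corollary 1, $\zeta\in\mathcal H_\varepsilon$ if and only if some $\pi$ satisfies

$$\pi(V_0\times\dots\times V_{k-1})\le\sum_b\min\Big\{\theta_{ba},\ \lambda_b^{-1}\sum_{c\in V_b}\zeta_{cb.a}\Big\} \tag{5}$$

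for all arms $a$ and all sets of outcomes $V_0,\dots,V_{k-1}$. At $\varepsilon=0$ these are the inequalities in Theorem 1 of Song et al. (2024).

## 3. Geometry of the Model with a Binary Outcome

Let $m=2$ and $\bar c=1-c$. Define

$$t_{cb.a}=\frac{(\zeta_{cb.a}-\varepsilon_b\theta_{ba})_+}{\lambda_b},\qquad u_{cb.a}=\theta_{ba}-t_{\bar cb.a}=\min\Big\{\theta_{ba},\frac{\zeta_{cb.a}}{\lambda_b}\Big\}. \tag{6}$$

These are the contamination limits of Horowitz and Manski (1995), applied within each arm and treatment.

A facet of $\hat{\mathcal H}$ is *non-trivial* if it lies in no hyperplane $\zeta_{cb.a}=0$. Since each arm sums to one, its inequality $\langle f,\zeta\rangle\le r$ can be written so that the smallest coefficient in each arm is zero. Let $\mathcal F$ contain one such pair $(f,r)$ for each non-trivial facet. Theorem 2 in Appendix C states that

$$\mathcal H_\varepsilon=\{\zeta\in\mathcal Z:\ \langle f,t\rangle\le r\ \text{ for all }(f,r)\in\mathcal F\}, \tag{7}$$

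and that no member of $\mathcal F$ can be omitted. One polyhedral computation, at $\varepsilon=0$, therefore serves for every $\varepsilon$.

Necessity in (7) follows quickly from (4). Sufficiency needs more, because $t$ generally lies outside the affine hull of $\hat{\mathcal H}$. The proof shows that passing to the downward closure of $\hat{\mathcal H}$ creates no new non-trivial facets.

Suppose that the tolerances share a value $\varepsilon$. Then (7) is (2). Expanding the positive parts gives one inequality $X\le\varepsilon Y$ for each facet and each set of cells $S$, where

$$X=\sum_Sf_{cb.a}\zeta_{cb.a}-r,\qquad Y=\sum_Sf_{cb.a}\theta_{ba}-r.$$

Since $Y\ge X$, the inequality holds automatically when $X\le0$. The data are thus compatible with $\varepsilon$ exactly when

$$\varepsilon\ge\max\{X/Y:\ (f,r)\in\mathcal F,\ S\text{ such that }X>0\}, \tag{8}$$

where an empty maximum is zero.

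## 4. Applications to a Binary Treatment

Let $k=m=2$, with any number of arms. The results in this section make up Theorem 3 in Appendix D.

### 4.1 Observable Constraints

Define $T_{cb}=\max_at_{cb.a}$, $M_{ij}=\min_a(u_{i0.a}+u_{j1.a})$ and

$$G_{c0}=\max\{T_{c0},\,1-M_{\bar c0}-M_{\bar c1}\},\qquad G_{c1}=\max\{T_{c1},\,1-M_{0\bar c}-M_{1\bar c}\}. \tag{9}$$

A table lies in $\mathcal H_\varepsilon$ if and only if

$$G_{00}+G_{10}\le1\quad\text{and}\quad G_{01}+G_{11}\le1. \tag{10}$$

At $\varepsilon=0$ this recovers the constraints of Richardson and Robins (2014) and Kédagni and Mourifié (2020).

### 4.2 Bounds on the Average Causal Effect

The effect of $B$ on $C$ may now differ between arms. For a probability vector $\omega$, let

$$\alpha=\sum_a\omega_a(\mu_{11.a}-\mu_{10.a}).$$

The choice $\omega_a=P(A=a)$ gives the average causal effect. A bound is *tight* if it is attained by a model that generates the given table.

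Let $\varepsilon_0=\varepsilon_1=\varepsilon$ and assume (10). Put $x=G_{11}$, $y=G_{00}$ and

$$z_-=\max\{0,\ x+y-1,\ x-M_{11},\ y-M_{00}\},\qquad z_+=\min\{x,\ y,\ M_{01},\ x+y-1+M_{10}\}, \tag{11}$$

$$\begin{aligned}d_a&=(x-u_{11.a})_++(y-u_{00.a})_+,\\ e_a&=x+y+\max\{x-2u_{11.a}-\theta_{0a},\ y-2u_{00.a}-\theta_{1a}\}.\end{aligned} \tag{12}$$

Let $h_a=\max(d_a,e_a/2)$. Take a median of the distribution that puts mass $\omega_a/2$ on each of $h_a$ and $e_a-h_a$, and let $z$ be the point of $[z_-,z_+]$ nearest to it. The tight lower bound is

$$\alpha\ge\sum_a\omega_a\big[-\zeta_{01.a}-\zeta_{10.a}+(1-\varepsilon)\max\{z,\ d_a,\ e_a-z\}\big]. \tag{13}$$

The tight upper bound is obtained by exchanging the outcome labels and changing the sign.

For two arms, $z=z_-$ can be used whatever the weights. This confirms, for every $\varepsilon$, Ramsahai's procedure of bounding the effect in each arm and averaging.

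With three arms that procedure loses information. Let $\varepsilon=1/2$, take equal weights, and let $4(\zeta_{00.a},\zeta_{01.a},\zeta_{10.a},\zeta_{11.a})$ be $(1,0,1,2)$, $(2,1,0,1)$ and $(1,2,1,0)$ for $a=1,2,3$. Then $x=y=1/2$ and $[z_-,z_+]=[0,1/2]$, and the three maxima in (13) are $z$, $z$ and $1-z$. The tight lower bound is $-1/4$, whereas averaging the separate bounds gives $-1/3$.

## 5. Monotonicity with a Partial Exclusion Restriction

Let $k=2$ and add the probabilistic monotonicity assumption $\delta^*_{1.1}\le\dots\le\delta^*_{1.l}$. By Theorem 4 in Appendix E, for any finite outcome, the complete constraints are $\theta_{11}\le\dots\le\theta_{1l}$ and

$$\sum_c\min_{j\ge a}\zeta_{c1.j}\ge\lambda_1\theta_{1a},\qquad \sum_c\min_{j\le a}\zeta_{c0.j}\ge\lambda_0\theta_{0a}\qquad\text{for all }a. \tag{14}$$

At $\varepsilon=0$ these are the constraints of Balke and Pearl (1997) and Kitagawa (2015). For two arms they again have the form of the bounds of Kwon and Roth (2024).

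For a binary outcome, put $\tilde u_{cb.a}=\min_j\{u_{cb.j}+(\theta_{ba}-\theta_{bj})_+\}$. The tight lower bound is

$$\alpha\ge\sum_a\omega_a\big[-\zeta_{01.a}-\zeta_{10.a}+\lambda_1(T_{11}-\tilde u_{11.a})_++\lambda_0(T_{00}-\tilde u_{00.a})_+\big]. \tag{15}$$

The upper bound follows by relabelling. Here the two tolerances may differ.

## 6. Limits of the Reduction

For larger outcomes, a second natural extension of (1) is

$$\tfrac12\sum_c|\eta^*_{c.ba}-\eta^*_{c.ba'}|\le\varepsilon\quad\text{almost surely, for all }a,a',b. \tag{16}$$

Let $\mathcal H^{TV}_\varepsilon$ be the resulting set of tables, and let $\kappa=\min(l,m)-1$. Theorem 5 in Appendix F shows that

$$\mathcal H_\varepsilon\subseteq\mathcal H^{TV}_\varepsilon\subseteq\mathcal H_{\kappa\varepsilon} \tag{17}$$

when $\kappa\varepsilon<1$, and that the factor $\kappa$ is optimal. For $0<\varepsilon<1$, the two extensions agree exactly when the instrument or the outcome is binary.

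In general they behave very differently. For a binary treatment, the flows in Corollary 1 describe $\mathcal H_\varepsilon$ by $O(lm^2)$ linear inequalities in auxiliary variables. In contrast, $\mathcal H^{TV}_\varepsilon$ can require exponentially many, and deciding membership in it is NP-hard.

## 7. Data Analysis

Table 1 applies (13) to the lipid and vitamin A trials, using the relative frequencies in Table 1 of Ramsahai (2012). The weights are proportional to the arm sizes, which are 172 and 165 in the first trial and 11588 and 12094 in the second. No allowance is made for sampling error.

| $\varepsilon$ | Lipid trial | Vitamin A trial |
|---|---|---|
| 0 | [0.392, 0.780] | [−0.195, 0.005] |
| 0.1 | [0.312, 0.815] | [−0.236, 0.048] |
| 0.25 | [0.203, 0.855] | [−0.294, 0.109] |
| 0.5 | [0.050, 0.855] | [−0.392, 0.212] |
| 0.75 | [−0.103, 0.855] | [−0.490, 0.314] |

Table 1: Tight bounds on the average causal effect.

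The rows for $\varepsilon=0$ and $0.5$ agree with Ramsahai's computations. For the lipid trial and $\varepsilon\le0.75$, the lower bound is

$$0.392-0.612\,\varepsilon-\tfrac{165}{337}\min(0.073,\ 0.388\,\varepsilon).$$

A positive effect can therefore be deduced for $\varepsilon$ up to about $0.58$.

## 8. Discussion

Under a partial exclusion restriction the deterministic units no longer generate the model, but their polytope still determines it. For a binary outcome, each of its non-trivial facets yields one constraint for every $\varepsilon$, and (8) gives the smallest direct effect that can explain the data.

Two limitations remain. Theorem 2 transfers the facets of $\hat{\mathcal H}$ but does not enumerate them. The closed form (13) needs a binary treatment, a binary outcome and a common tolerance. In other cases, tight bounds on linear functions of $\mu$ are given by linear programming over (4).

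## Appendix A. Notation

| Symbol | Meaning |
|---|---|
| $\delta^*,\eta^*$ | treatment and outcome probabilities given $U$ |
| $\zeta,\theta$ | observable table and its treatment margins |
| $\mu,\alpha$ | interventional distributions and causal effect |
| $R,\beta$ | response and compliance types |
| $p,\pi$ | table and law of $R$ in a deterministic model |
| $t,u$ | lower and upper limits on $p$, from (6) |

## Appendix B. Reduction to the Deterministic Polytope

To cover §5, fix a non-empty set $\mathcal D$ of compliance types. Require $\delta^*$ to be almost surely a mixture of the arrays $1\{\beta(a)=b\}$ with $\beta\in\mathcal D$, and define $\hat{\mathcal K}$ using only these types. Outside Theorems 1 and 4, $\mathcal D$ contains every type, so $\delta^*$ is unrestricted.

**Theorem 1** *Let $\zeta\in\mathcal Z$ and let each $\mu_{\cdot b.a}$ be a probability vector. Then $(\zeta,\mu)$ is generated under (3) if and only if some $(p,\pi)\in\hat{\mathcal K}$ satisfies (4). The table $\zeta$ is generated if and only if some $(p,\pi)\in\hat{\mathcal K}$ satisfies the first two conditions of (4).*

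**Proof** Given a model, let $\nu^*_{\cdot b}$ be the probability vector proportional to $\min_a\eta^*_{\cdot.ba}$. By (3),

$$\eta^*_{c.ba}\ge\lambda_b\nu^*_{cb}.$$

Given $U$, draw $\beta$ from a mixture representing $\delta^*$, and independently draw each $R_b$ from $\nu^*_{\cdot b}$. The mixture can be chosen measurably by fixing a triangulation of the convex hull of the types. This gives $(p,\pi)\in\hat{\mathcal K}$ with $p_{cb.a}=E(\delta^*_{b.a}\nu^*_{cb})$ and $\pi_{cb}=E(\nu^*_{cb})$. Summing over $c$ gives the first condition of (4). Multiplying the displayed inequality by $\delta^*_{b.a}$ or by $1-\delta^*_{b.a}$, and taking expectations, gives the other two.

Conversely, assume (4). Let $U=(R,\beta)$ have a distribution that gives $(p,\pi)$, and put $\delta^*_{b.a}=1\{\beta(a)=b\}$. The slacks

$$g_{cb.a}=\zeta_{cb.a}-\lambda_bp_{cb.a},\qquad g'_{cb.a}=\mu_{cb.a}-\zeta_{cb.a}-\lambda_b(\pi_{cb}-p_{cb.a})$$

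are non-negative. Their sums over $c$ are $\varepsilon_b\theta_{ba}$ and $\varepsilon_b(1-\theta_{ba})$. Define

$$\eta^*_{c.ba}=\lambda_b1\{R_b=c\}+\begin{cases}g_{cb.a}/\theta_{ba}&\text{if }\beta(a)=b,\\ g'_{cb.a}/(1-\theta_{ba})&\text{otherwise.}\end{cases}$$

Since $P\{\beta(a)=b\}=\theta_{ba}$, a zero denominator occurs only on a null event. These are probability vectors and they satisfy (3). Cell by cell, $E(\delta^*\eta^*)=\lambda p+g=\zeta$ and $E(\eta^*)=\lambda\pi+g+g'=\mu$.

Finally, suppose only that the first two conditions hold. Any non-negative $g'$ with the stated sums then defines a valid $\mu$ satisfying the third, because $\pi_{cb}\ge p_{cb.a}$. ∎

**Corollary 1** *Fix $\zeta\in\mathcal Z$ and $\pi$. There is a $p$ with $(p,\pi)\in\hat{\mathcal K}$ satisfying the first two conditions of (4) if and only if (5) holds.*

**Proof** This adds capacities to the coupling argument of Song et al. (2024). The values $\beta(a)$ can be drawn independently given $R$, so the arms can be treated separately. For arm $a$, form a network with the following edges:

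- from the source to each type $R$, with capacity $\pi(R)$;
- from $R$ to each pair $(R_b,b)$, with infinite capacity;
- from $(c,b)$ to $b$, with capacity $\zeta_{cb.a}/\lambda_b$;
- from $b$ to the sink, with capacity $\theta_{ba}$.

Since $\sum_b\theta_{ba}=1$, the admissible joint laws of $(R,\beta(a))$ are exactly the flows of value one.

Consider the cuts whose source side contains $(c,b)$ exactly when $c\in V_b$. Such a cut is finite only if every type on its source side lies in $\prod_bV_b$. Each node $b$ may be placed on either side. The least capacity is therefore $1-\pi(\prod_bV_b)$ plus the right side of (5). The max-flow min-cut theorem completes the proof. ∎

## Appendix C. Transfer of Facets

**Theorem 2** *Let $m=2$, let $l,k\ge2$ and let each $\varepsilon_b\in[0,1)$. Then (7) holds. Moreover, for each member of $\mathcal F$ there is a table in $\mathcal Z$ that violates its constraint and no other.*

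**Proof** Let

$$\mathcal Q=\{q\ge0:\ q\le p\text{ for some }p\in\hat{\mathcal H}\}.$$

This is the convex hull of the zero-one tables formed by choosing a type $R$ and, in each arm $a$, at most one cell $(R_b,b,a)$. It is the stable set polytope used by Poderini et al. (2019).

*Step 1: $\zeta\in\mathcal H_\varepsilon$ if and only if $t\in\mathcal Q$.* For $p\ge0$ with margins $\theta$, the inequality $\lambda_bp_{\bar cb.a}\le\zeta_{\bar cb.a}$ is equivalent to $p_{cb.a}\ge t_{cb.a}$. By Theorem 1, $\zeta\in\mathcal H_\varepsilon$ exactly when some $p\in\hat{\mathcal H}$ has margins $\theta$ and $p\ge t$.

The condition on the margins can be dropped. Suppose that $p\in\hat{\mathcal H}$ and $p\ge t$. In each arm, keep a part of the joint law of $(R,\beta(a))$ that delivers exactly $t_{cb.a}$ to each cell. Reassign the remaining mass to the treatments, independently of $R$, in the amounts $\theta_{ba}-t_{0b.a}-t_{1b.a}$. These amounts are non-negative because $t\le\zeta$. The law of $R$ is unchanged, so the new table lies in $\hat{\mathcal H}$. It has margins $\theta$ and dominates $t$.

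*Step 2: the form of the facets of $\mathcal Q$.* The polytope $\mathcal Q$ contains zero and the unit vectors, so it has full dimension. Let $\langle f,q\rangle\le r$ define a facet other than $q_{cb.a}\ge0$ or $\sum_{c,b}q_{cb.a}\le1$. Call a vertex *active* if it lies on this facet.

Every cell is used by some active vertex, since otherwise the facet would lie in a coordinate hyperplane. Deleting that cell shows that its coefficient is non-negative. Hence $f\ge0$ and $r>0$. Also

$$\min(f_{0b.a},f_{1b.a})=0\quad\text{for all }a,b. \tag{18}$$

Indeed, if both coefficients were positive, a vertex with arm $a$ empty could be improved by adding $(R_b,b,a)$. Every active vertex would then satisfy $\sum_{c,b}q_{cb.a}=1$, which was excluded.

Put $f_a(R)=\max_bf_{R_bb.a}$. Then $\sum_af_a(R)\le r$ for all $R$. Let $\mathcal R$ be the set of types that attain equality. The active vertices are formed by taking $R\in\mathcal R$ and a maximising cell in each arm, except that arms with $f_a(R)=0$ may be left empty.

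*Step 3: this inequality defines a non-trivial facet of $\hat{\mathcal H}$.* Let $F$ be the face of $\hat{\mathcal H}$ on which $\langle f,\cdot\rangle=r$. Its vertices are the active vertices with no empty arm. Every active vertex can be completed to one of these, so $F$ is non-empty and lies in no coordinate hyperplane.

Suppose that $\langle g,\cdot\rangle$ is constant on $F$. Fix $a$ and let $\mathcal R_a=\{R\in\mathcal R:f_a(R)=0\}$. For $R\in\mathcal R_a$ every treatment is maximising in arm $a$. Thus $g_{R_bb.a}$ has a value $s_a(R)$ that does not depend on $b$. It is claimed that $s_a(R)$ is constant on $\mathcal R_a$.

Two members of $\mathcal R_a$ that share a coordinate have the same value. Suppose that $R,R'\in\mathcal R_a$ share none. Since the outcome is binary, $f$ then vanishes on arm $a$, and so $\mathcal R_a=\mathcal R$. Any third member of $\mathcal R$ shares a coordinate with each of $R$ and $R'$, which gives $s_a(R)=s_a(R')$.

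It remains to exclude $\mathcal R=\{R,R'\}$. In that case each cell is available to just one of the two types, and each cell is used by an active vertex. Hence $f_{R_bb.j}=f_j(R)$ and $f_{R'_bb.j}=f_j(R')$ for all $b$ and all arms $j$. By (18), one of $f_j(R)$ and $f_j(R')$ is zero. Since $k\ge2$, some type $R''$ shares a coordinate with each of $R$ and $R'$, and

$$\sum_jf_j(R'')=\sum_j\{f_j(R)+f_j(R')\}=2r>r.$$

This contradiction proves the claim.

Let $s_a$ be the common value, or zero if $\mathcal R_a$ is empty, and put $\tilde g_{cb.a}=g_{cb.a}-s_a$. Then $\langle\tilde g,\cdot\rangle$ is constant on $F$. Completing an active vertex adds only cells on which $\tilde g$ vanishes. So $\langle\tilde g,\cdot\rangle$ is constant on the facet of $\mathcal Q$, and $\tilde g$ is a multiple of $f$. Every linear function that is constant on $F$ is therefore a combination of $f$ and the arm totals. Hence $\dim F\ge\dim\mathcal Z-1$.

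If $\langle g,\cdot\rangle$ is constant on all of $\hat{\mathcal H}$, changing $\beta(a)$ shows that $g_{cb.a}=g_{c'b'.a}$ whenever $b\ne b'$. Thus $g$ is constant on each arm, and $\dim\hat{\mathcal H}=\dim\mathcal Z$. By (18) and $f\ne0$, the vector $f$ is not constant on every arm, so $F\ne\hat{\mathcal H}$. It follows that $F$ is a facet, and its inequality is unique up to scaling and the addition of arm totals. By (18), $(f,r)$ is a positive multiple of a member of $\mathcal F$.

*Step 4: completeness.* Members of $\mathcal F$ have non-negative coefficients, so they are valid on $\mathcal Q$. Conversely, $t$ is non-negative and has arm totals at most one. If it also satisfies every member of $\mathcal F$, then by Step 3 it satisfies every facet inequality of $\mathcal Q$. Step 1 now gives (7).

*Step 5: irredundancy.* Since $\hat{\mathcal H}=\mathcal Q\cap\mathcal Z$, every member of $\mathcal F$ arises from Step 2 and satisfies (18). Fix $(f,r)\in\mathcal F$. A point in the relative interior of its facet has positive entries and satisfies the other members strictly. A small perturbation gives $p\in\mathcal Z$ that violates only $(f,r)$.

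Let $\theta$ be the margins of $p$. For each $(a,b)$, choose an outcome $c(a,b)$ such that $f$ vanishes at the other outcome. Set

$$\zeta_{cb.a}=\lambda_bp_{cb.a}+\varepsilon_b\theta_{ba}1\{c=c(a,b)\}.$$

This table lies in $\mathcal Z$ and has margins $\theta$. Its thresholded table satisfies $t\le p$, with equality wherever $f$ is positive. So $t$ violates $(f,r)$ and no other member. ∎

## Appendix D. Causal Bounds for a Binary Treatment and Outcome

**Theorem 3** *Let $k=m=2$. Then $\zeta\in\mathcal H_\varepsilon$ if and only if (10) holds. In that case, if $\varepsilon_0=\varepsilon_1$, the compatible values of $\alpha$ form a closed interval whose lower end is (13). For $l=2$, the same bound is obtained with $z=z_-$.*

**Proof** Within this proof, let $x=\pi(R_1=1)$, $y=\pi(R_0=0)$ and $z=\pi(R_0=0,R_1=1)$ be variables. Regard (11) and (12) as functions of $(x,y)$.

*Step 1: the feasible laws $\pi$.* The inequalities (5) read

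$$\pi_{cb}\ge T_{cb},\qquad \pi(R_0=i,R_1=j)\le M_{ij}.$$

The second family, together with $\pi\ge0$, is equivalent to $z_-\le z\le z_+$. Eliminate $z$ by comparing each term of $z_-$ with each term of $z_+$. Twelve of the sixteen comparisons follow from the first family, because $M_{ij}\ge0$ and

$$1-M_{ij}=\max_a(t_{\bar i0.a}+t_{\bar j1.a})\le T_{\bar i0}+T_{\bar j1}.$$

The other four are

$$x\le M_{01}+M_{11},\quad 1-x\le M_{00}+M_{10},\quad y\le M_{00}+M_{01},\quad 1-y\le M_{10}+M_{11}.$$

The feasible pairs $(x,y)$ thus form the rectangle $[G_{11},1-G_{01}]\times[G_{00},1-G_{10}]$. This proves (10).

*Step 2: one arm, with $\pi$ fixed.* The conditions (4) are linear, so the compatible values of $\alpha$ form a closed interval. The effect in arm $a$ is $\mu_{11.a}+\mu_{00.a}-1$. Given $(p,\pi)$, its least value under (4) is

$$-\zeta_{01.a}-\zeta_{10.a}+(1-\varepsilon)(x+y-p_{11.a}-p_{00.a}).$$

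This is attained in all arms at once, by placing the slack $g'$ of Theorem 1 on the other outcomes.

Fix a feasible $\pi$ and an arm. Abbreviate $p_b=p_{bb.a}$, $u_b=u_{bb.a}$ and $\theta_b=\theta_{ba}$, and let $w=x+y-z\le1$. At $\varepsilon=0$, Corollary 1 describes $\hat{\mathcal K}$ itself. Combining that description with $t\le p\le u$ gives the constraints

$$p_1\le\min(x,u_1),\qquad p_0\le\min(y,u_0),\qquad p_0+p_1\le w,$$

$$p_1-p_0\le\theta_1-y+z,\qquad p_0-p_1\le\theta_0-x+z,$$

together with lower bounds on $p_0$, $p_1$ and $p_0+p_1$. Every solution is dominated by

$$\bar p_1=\min\{x,\ u_1,\ u_0+\theta_1-y+z\},\qquad \bar p_0=\min\{y,\ u_0,\ u_1+\theta_0-x+z\}.$$

This point satisfies both difference constraints. For the first, adding $\theta_1-y+z$ to the three terms of $\bar p_0$ gives

$$\theta_1+z,\qquad u_0+\theta_1-y+z,\qquad u_1+1-(x-z)-(y-z),$$

and each is at least $\bar p_1$. The second is symmetric.

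Moving from any solution towards $(\bar p_0,\bar p_1)$ therefore preserves every constraint except possibly $p_0+p_1\le w$. Hence the maximum of $p_0+p_1$ is $\min(w,\bar p_0+\bar p_1)$. The minimum of $x+y-p_0-p_1$ is $\max(z,\sigma_0+\sigma_1)$, where

$$\sigma_1=\max\{0,\ x-u_1,\ w-u_0-\theta_1\},\qquad \sigma_0=\max\{0,\ y-u_0,\ w-u_1-\theta_0\}.$$

Expand $\sigma_0+\sigma_1$ as a maximum of nine terms. The four that do not involve $w$ have maximum $d_a$. The three terms

$$w-u_0-\theta_1,\qquad w-u_1-\theta_0,\qquad 2w-u_0-u_1-1$$

are at most $x+y-u_0-u_1\le d_a$. The last two have maximum $e_a-z$. The minimum in arm $a$ is thus

$$\psi_a=\max\{z,\ d_a,\ e_a-z\}.$$

*Step 3: the choice of $x$ and $y$.* Let $(x',y',z')$ be feasible. Take $x=G_{11}$, $y=G_{00}$ and $\Delta=x'-x+y'-y$, and put $z=\max\{z_-(x,y),\,z'-\Delta\}$.

Since $z_+(x,y)\ge z_+(x',y')-\Delta$, the point $(x,y,z)$ is feasible. Since $z_-$ is non-decreasing in both arguments, $z\le z'$. Also $x+y-z\le x'+y'-z'$. None of the three terms of any $\psi_a$ has therefore increased, and this choice of $(x,y)$ is optimal.

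*Step 4: the choice of $z$.* The identity

$$2\psi_a=|z-h_a|+|z-(e_a-h_a)|+e_a$$

shows that $\sum_a\omega_a\psi_a$ is convex in $z$ and is minimised over the real line at the stated median. Its minimum over $[z_-,z_+]$ is attained at the nearest point. This proves (13).

*Step 5: two arms.* If $x>T_{11}$, then $1-x=M_{00}+M_{10}$, which forces $z_-=z_+$. The same holds if $y>T_{00}$. Otherwise $x=t_{11.a}$ and $y=t_{00.a'}$ for some arms $a,a'$. If $a=a'$, then $z_+\le x+y-1+M_{10}\le0$, so again $z_-=z_+$.

Suppose that $a\ne a'$. In arm $a'$ every solution has $p_0=y$, so $\sigma_0=0$. Since $\sigma_1\le d_{a'}$ by Step 2, it follows that $\psi_{a'}=\max(z,d_{a'})$ on $[z_-,z_+]$. Symmetrically, $\psi_a=\max(z,d_a)$. Both are minimised at $z_-$. ∎

## Appendix E. Constraints and Bounds under Monotonicity

**Theorem 4** *Let $k=2$. A table is generated under (3) and monotonicity if and only if $\theta_{11}\le\dots\le\theta_{1l}$ and (14) holds. If also $m=2$, the bound (15) is valid and tight.*

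**Proof** A non-decreasing vector in $[0,1]^l$ is a mixture of non-decreasing zero-one vectors. Theorem 1 therefore applies with $\mathcal D$ the set of non-decreasing types. A table $p\in\mathcal Z$ and margins $\pi_{cb}$ arise from these types exactly when, for all $c$,

$$p_{c1.1}\le\dots\le p_{c1.l}\le\pi_{c1},\qquad p_{c0.l}\le\dots\le p_{c0.1}\le\pi_{c0}. \tag{19}$$

Necessity is immediate. For sufficiency, let $J\in\{1,\dots,l+1\}$ be the first treated arm. The successive differences in each chain, starting from zero, define joint laws of $(J,R_1)$ and $(J,R_0)$. They give $J$ the same margin, so they can be joined conditionally independently given $J$. Once $\theta$ is fixed, the two treatments can thus be handled separately.

Put $g_{ca}=\min_{j\ge a}\zeta_{c1.j}/\lambda_1$. Conditions (4) and (19) imply $p_{c1.a}\le g_{ca}$, and summing over $c$ gives the first part of (14). They also imply that $\theta_{1a}$ is non-decreasing.

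Conversely, construct $p_{\cdot1.a}$ for $a=1,\dots,l$ in turn, starting from the zero vector. The preceding vector is dominated by $g_{\cdot a}$ and has mass at most $\theta_{1a}$, while $g_{\cdot a}$ has mass at least $\theta_{1a}$. Choose a point of mass $\theta_{1a}$ on the segment between them. Treatment 0 is handled in the reverse order. This proves the first assertion.

Now let $m=2$, fix $(c,b)$ and write $q_a=p_{cb.a}$. The conditions on $q$ are

$$t_{cb.a}\le q_a\le u_{cb.a},\qquad q_a-q_j\le(\theta_{ba}-\theta_{bj})_+\quad\text{for all }a,j.$$

Thus $q_a\le\tilde u_{cb.a}$, and $\pi_{cb}\ge\max_jq_j\ge T_{cb}$. It follows that

$$\pi_{cb}-q_a\ge(T_{cb}-\tilde u_{cb.a})_+.$$

Take $q_a=\min(T_{cb},\tilde u_{cb.a})$ and $\pi_{cb}=\max_aq_a$. The difference constraints hold because the positive part is subadditive. The upper limits hold because $\tilde u\le u$. The lower limits hold because $T_{cb}\ge t_{cb.a}$ and $\tilde u$ dominates any feasible vector. The value of $\pi_{cb}$ satisfies (19) for both outcomes and is at most $T_{cb}$, so equality holds in the last display for every $a$.

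Applying this to $(c,b)=(1,1)$ and $(0,0)$, and using the third condition of (4) as in Appendix D, gives (15) and its tightness. ∎

## Appendix F. Pairwise Total Variation

The *correlation polytope* $\mathrm{COR}(n)$ is the convex hull of the matrices $ss^{\mathsf T}$ with $s\in\{0,1\}^n$. Two published facts are used. Deciding whether a rational matrix lies in $\mathrm{COR}(n)$ is NP-complete (Pitowsky, 1991). Every linear description of $\mathrm{COR}(n)$, even with auxiliary variables, has at least $1.5^n$ inequalities (Kaibel and Weltge, 2015).

**Theorem 5** *Fix $\varepsilon\in(0,1)$.*

*(i) If $\kappa\varepsilon<1$, then (17) holds and $\kappa$ cannot be reduced. Also, $\mathcal H_\varepsilon=\mathcal H^{TV}_\varepsilon$ if and only if $\kappa=1$.*

*(ii) For all large $n$, with $k=2$, $l=2n+3$ and a suitable $m=O(n^2)$, every linear description of $\mathcal H^{TV}_\varepsilon$, even with auxiliary variables, has at least $1.5^n$ inequalities. If $\varepsilon$ is rational, deciding membership in $\mathcal H^{TV}_\varepsilon$ is NP-hard for $k=2$.*

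**Proof** (i) Condition (3) implies (16). Conversely, assume (16), fix $b$ and $U$, and let $a_0$ minimise $\eta^*_{0.ba}$. Then

$$1-\sum_c\min_a\eta^*_{c.ba}=\sum_c\max_a(\eta^*_{c.ba_0}-\eta^*_{c.ba})_+.$$

The term for $c=0$ vanishes and each other term is at most $\varepsilon$, so the sum is at most $(m-1)\varepsilon$. Replacing each maximum by a sum over $a\ne a_0$ bounds it by $(l-1)\varepsilon$. This proves (17), and equality of the models when $\kappa=1$.

Let $1\le j\le\kappa$ and $j\varepsilon'\le1$. Take $U$ constant and $B=0$ always. In arm $a\le j+1$, put mass $\varepsilon'$ on each outcome in $\{0,\dots,j\}\setminus\{a-1\}$, and a further $1-j\varepsilon'$ on outcome 0. Let the other arms copy arm 1. This table lies in $\mathcal H^{TV}_{\varepsilon'}$ and has $\sum_c\min_a\zeta_{c0.a}=1-j\varepsilon'$.

Here (4) forces $p_{c0.a}=\pi_{c0}$ for all $a$. The table therefore lies in no $\mathcal H_{\varepsilon''}$ with $\varepsilon''<j\varepsilon'$. Taking $j=\kappa$ and $\varepsilon'=\varepsilon$ proves optimality. Taking $j=2$ and $\varepsilon'=\min(\varepsilon,1/2)$ shows that the models differ when $\kappa\ge2$.

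(ii) Put $\gamma=\varepsilon/(n+1)$, with $n$ large enough that $(n+2)\gamma\le1$. The arms are $2n$ *literals*, $(i,0)$ and $(i,1)$ for $i\le n$, and three *anchors*. An unordered pair of distinct arms is *allowed* unless it has the form $\{(i,0),(i,1)\}$. The outcomes are 0 and the allowed pairs.

For $s\in\{0,1\}^n$, let $S(s)$ consist of the anchors and the literals $(i,s_i)$. The matrices $ss^{\mathsf T}$ affinely span the symmetric matrices. The indicators $1\{a\in S(s)\}$ and $1\{a,a'\in S(s)\}$ are polynomials in $s$ of degree at most two. They therefore extend uniquely to affine functions $L_a$ and $L_{aa'}$ of a symmetric matrix $X$.

Define an array $\zeta(X)$ by

$$\zeta_{00.a}=1-L_a,\qquad \zeta_{01.a}=\{1-(n+2)\gamma\}L_a,\qquad \zeta_{\{a,a'\}1.a}=\gamma L_{aa'},$$

with all other entries zero. The identity $\sum_{a'\ne a}L_{aa'}=(n+2)L_a$ gives $\theta_{1a}=L_a$. By the two quoted facts, it suffices to prove that

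$$\zeta(X)\in\mathcal H^{TV}_\varepsilon\iff X\in\mathrm{COR}(n).$$

Suppose that $X=E(ss^{\mathsf T})$. Take $U=s$, and let $B=1$ exactly in the arms of $S(s)$. Under treatment 1, an arm $a\in S(s)$ puts mass $\gamma$ on each $\{a,a'\}$ with $a'\in S(s)\setminus\{a\}$, and the rest on 0. Any two of these distributions are at distance $(n+1)\gamma=\varepsilon$. Let the other arms copy an anchor, and let treatment 0 always give outcome 0. This model satisfies (16) and generates $\zeta(X)$.

Conversely, suppose that a model satisfying (16) generates $\zeta(X)$. Adjoin to $U$ a draw of the treatment in each arm, leaving the outcome kernels unchanged. The set $S$ of treated arms is then a function of $U$. Almost surely, $S$ contains the anchors. Almost surely also, for each $a\in S$, the distribution $\eta_a=\eta^*_{\cdot.1a}$ is supported on 0 and the allowed pairs containing $a$.

Put $\rho_a=1-\eta_a(0)$ and $N=|S|$. For distinct $a,a'\in S$, the pairs that contain $a$ but not $a'$ have probability zero under $\eta_{a'}$. So (16) gives

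$$\rho_a-\eta_a(\{a,a'\})\le\varepsilon, \tag{20}$$

where the subtracted term is zero if the pair is not allowed. Thus $\rho_a\le\varepsilon$ for any literal in $S$ whose opposite is also in $S$. For every $a\in S$, summing (20) over $a'$ gives $(N-2)\rho_a\le(N-1)\varepsilon$, that is, $\rho_a-\varepsilon\le\varepsilon/(N-2)$.

Let $j\le n$ count the literals in $S$ whose opposites are not in $S$. Since $N\ge j+3$,

$$\Phi:=\sum_{\text{literals }a\in S}(\rho_a-\varepsilon)\le\frac{j\varepsilon}{j+1}\le\frac{n\varepsilon}{n+1}=n\gamma.$$

On the other hand, the table determines

$$E(\Phi)=\sum_{\text{literals }a}\{(n+2)\gamma-\varepsilon\}L_a=n\gamma.$$

Equality therefore holds almost surely. Hence $j=n$, so $S=S(s)$ for a random $s$, and $\rho_a=\varepsilon+\gamma=(n+2)\gamma$ for every literal $a\in S$.

For such a literal, (20) gives $\eta_a(\{a,a'\})\ge\gamma$ for each of the $n+2$ other members $a'$ of $S$. These masses exhaust $\rho_a$, so $\eta_a(\{a,a'\})=\gamma1\{a'\in S\}$ for every allowed pair. Taking expectations gives $L_{aa'}(X)=P(a,a'\in S)$. Choosing $a=(i,1)$, with $a'$ an anchor or another literal $(i',1)$, yields $X=E(ss^{\mathsf T})$. ∎
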